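# Two exact overrelaxation thresholds for the two-step modulus-based matrix splitting method for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a convergence criterion for the two-step modulus-based matrix splitting (TMMS) method that exploits cancellation between its two half-steps. It contains both convergence theorems of Li and Wu, and it can hold when each half-step is unstable. We then study the SOR version, with $\Omega=D_AD_B^{-1}$, on pairs of $H_+$-matrices satisfying the usual sign and domination conditions and $\rho(D_A^{-1}|C_A|)\le\nu<1$. The known bound $2/(1+\nu)$ on the relaxation parameter is enlarged for every $\nu\in(0,1)$. The exact threshold for this class is $4/(2+\nu)$ when $\nu\le1/5$ and $2/(1+\sqrt{2\nu-1})$ when $\nu\ge5/8$. For intermediate $\nu$ we obtain two-sided bounds.

**Keywords** Horizontal linear complementarity problem, TMMS method, overrelaxation, exact convergence domain.

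**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(q,A,B)$ asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1.1}$$

It arises in piecewise linear networks and hydrodynamic lubrication [5, 11], and for $B=I$ it is the linear complementarity problem (LCP).

Bai [2] introduced modulus-based matrix splitting methods for the LCP, and Zhang [15] gave a version with a forward and a backward sweep; see also [4] and the survey [6]. Mezzadri and Galligani [12] carried the one-step method over to (1.1), and it was studied further in [9, 16]. Zheng and Vong [17] proposed the TMMS method for (1.1) and asked for better convergence theorems. Li and Wu [8] responded by admitting $H$-splittings of $A$ and by enlarging the parameter domain of the accelerated overrelaxation version (TMAOR).

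The proofs in [8] make each half-step a contraction, so they cannot detect any benefit from reversing the sweep. For linear systems there is such a benefit. Alefeld and Varga [1] proved convergence of symmetric SOR for $H$-matrices. Neumaier and Varga [13] found its exact threshold when the absolute Jacobi matrix has spectral radius $\nu$: it is $2$ for $\nu\le1/2$, and $2/(1+\sqrt{2\nu-1})$ for $1/2<\nu<1$.

In this paper we estimate the whole error sequence instead of a single step. The results are as follows.

- Theorem 2.2 is a criterion for arbitrary splittings, with no sign, domination or $H$-splitting hypothesis. Together with Theorem 3.1, it contains the results of [8].
- Theorem 3.2 treats TMAOR with $9/5\le\alpha<2$ and $0\le\beta\le\alpha$, under a sign condition. If $\beta=\alpha$ or $D_B\Omega\le D_A$, its condition is necessary and sufficient for convergence on all pairs with given diagonals and a given off-diagonal majorant.
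- Theorem 3.3 gives the thresholds stated in the abstract. The Neumaier–Varga threshold survives the nonlinearity for $\nu\ge5/8$, but for $\nu\le1/5$ it is replaced by $4/(2+\nu)$.

Two tools come from control theory. The continuation argument in Lemma 2.1 is that of Megretski and Rantzer [10]; see [7] for applications of their theory to iterative algorithms. The summation of a primitive in Lemma 3.2 is a device familiar from the work of Zames and Falb [14].

We close this section with notation and two lemmas. Write $A=D_A-L_A-U_A=D_A-C_A$, with $D_A$ diagonal and $L_A,U_A$ strictly lower and upper triangular. Absolute values, maxima, minima and inequalities are entrywise, $t^\pm=\max\{\pm t,0\}$, and $\rho$ is the spectral radius. The comparison matrix is $\langle A\rangle=|D_A|-|C_A|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. A splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix, and is $H$-compatible if this matrix equals $\langle A\rangle$.

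The space $\ell^2$ consists of the real square summable sequences indexed by $\mathbb Z$, with norm $\|\cdot\|$. On it we use the operators $(Su)_m=u_{m+1}$, $\Delta=S-1$ and $(Ju)_m=(-1)^mu_m$.

**Lemma 1.1.** [3] *A matrix $Z$ with nonpositive off-diagonal entries is a nonsingular $M$-matrix, that is $Z^{-1}\ge0$, if and only if $Zv>0$ for some $v>0$. In particular, $K\ge0$ has $\rho(K)<1$ if and only if $Kv<v$ for some $v>0$.*

**Lemma 1.2.** *Let $a_j,b_j,c$ be real with $|c|<1$, and let $y,f_1,\dots,f_p\in\ell^2$ satisfy $(S-c)y=\sum_j(a_jS+b_j)f_j$. Then for some $\lambda\in\mathbb C$ with $|\lambda|=1$,*

$$|\lambda-c|\,\|y\|\le\sum_j|a_j\lambda+b_j|\,\|f_j\|.$$

**Proof.** Assume $y\ne0$. Put $w=(S^{-1}-c)^{-1}y$ and choose $\lambda$ on the unit circle with $\operatorname{Re}\lambda=\langle Sw,w\rangle/\|w\|^2$. Then $\|(aS^{-1}+b)w\|=|a\lambda+b|\|w\|$ for all real $a,b$. Hence

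$$|\lambda-c|\|w\|\|y\|=\|y\|^2=\langle(S-c)y,w\rangle\le\sum_j\|f_j\|\,|a_j\lambda+b_j|\,\|w\|.\qquad\square$$

## 2. The TMMS method

Let $\Omega=\operatorname{diag}(\omega_j)$ be a positive diagonal matrix and let $\gamma>0$. Put

$$R=B\Omega-A,\qquad \Phi(x)=(A+B\Omega)x-R|x|.$$

The substitution $z=(|x|+x)/\gamma$, $r=\Omega(|x|-x)/\gamma$ puts the solutions of (1.1) in bijection with those of $\Phi(x)+\gamma q=0$; see [12].

**The TMMS method** [17]. For $k=1,2$, take splittings $A=M_{A_k}-N_{A_k}$ and $B=M_{B_k}-N_{B_k}$, and put $P_k=M_{A_k}+M_{B_k}\Omega$ and $Q_k=N_{A_k}+N_{B_k}\Omega$. From $x^{(0)}\in\mathbb R^n$ compute

$$\begin{cases}P_1x^{(m+\frac12)}=Q_1x^{(m)}+R|x^{(m)}|-\gamma q,\\ P_2x^{(m+1)}=Q_2x^{(m+\frac12)}+R|x^{(m+\frac12)}|-\gamma q,\end{cases}\tag{2.1}$$

and recover $(z^{(m)},r^{(m)})$ from $x^{(m)}$ by the substitution above.

We call the method *convergent* if, for every $q$, problem (1.1) has exactly one solution and $(z^{(m)},r^{(m)})$ tends to it from every $x^{(0)}$.

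With $D=D_A+D_B\Omega$, $L=L_A+L_B\Omega$ and $U=U_A+U_B\Omega$, the TMAOR method has

$$P_1=(D-\beta L)/\alpha,\qquad P_2=(D-\beta U)/\alpha.$$

The case $\beta=\alpha$ is the TMSOR method. The sign and domination conditions of [8, 17] are

$$a_{ij}b_{ij}\ge0\quad(i\ne j), \tag{2.2}$$

$$|C_B|\Omega\le|C_A|. \tag{2.3}$$

In this notation, the results of Li and Wu read as follows.

**Theorem 2.1.** [8, Theorems 2.3 and 2.4] *Let $A,B$ be $H_+$-matrices satisfying (2.3).*

(i) *Assume (2.2). Let the splittings of $B$ be $H$-compatible, let $P_1,P_2$ be $H_+$-matrices, and put $G_k=\langle M_{A_k}\rangle-|N_{A_k}|$. The TMMS method is convergent if some $v>0$ satisfies $G_1v>0$, $G_2v>0$ and*

$$\big(2D_A-\min\{\langle A\rangle+G_1,\langle A\rangle+G_2\}\big)v<2D_B\Omega v.$$

(ii) *If $D_B\Omega\ge D_A$ and $\beta\ge0$, the TMAOR method is convergent when*

$$0<\max\{\alpha,2\beta-\alpha\}\,\rho\big(D^{-1}(D_B\Omega+|C_A|)\big)<\min\{1,\alpha\}.$$

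(The restriction $\beta\ge0$ is implicit in the proof in [8].)

To state our criterion, choose any $W_1,W_2\in\mathbb R^{n\times n}$; the standard choice is $W_k=D_{P_k}^{-1}$. Write

$$W_kP_k=I-E_k,\qquad W_kQ_k=\Gamma_k+F_k,\qquad W_kR=R_k,$$

where $\Gamma_k$ is the diagonal part of $W_kQ_k$.

Fix $x^*\in\mathbb R^n$ and put $\psi(e)=|x^*+e|-|x^*|$, so that $|\psi(e)|\le|e|$. For $0\le\tau\le1$ consider

$$e_{m+1}=\Gamma_ke_m+\tau\big(E_ke_{m+1}+F_ke_m+R_k\psi(e_m)\big)+f_{m+1},\qquad m\in\mathbb Z. \tag{2.4}$$

Here $k=1$ for even $m$, $k=2$ for odd $m$, and $e_m=f_m=0$ for $m<0$.

**Lemma 2.1.** *Suppose that $\rho(\Gamma_1\Gamma_2)<1$ and that $I-\tau E_k$ is nonsingular for $0\le\tau\le1$ and $k=1,2$. Suppose also that for each $x^*$ there is $C>0$ such that $\|e\|\le C\|f\|$ whenever $0\le\tau\le1$ and $e,f$ are square summable and satisfy (2.4). Then the TMMS method is convergent, with an R-linear rate.*

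**Proof.** Each $f$ determines a unique $e$, and $e_m$ depends only on $f_0,\dots,f_m$. Call $\tau$ good if $e$ is square summable whenever $f$ is. The value $0$ is good.

Let $\|\cdot\|_N$ be the norm of a sequence truncated after index $N$. If $\tau$ is good, truncating $f$ shows that $\|e\|_N\le C\|f\|_N$ for all $f$ and $N$. A solution for the parameter $\tau'$ is also a solution for $\tau$ with forcing $f+(\tau'-\tau)g$, where $\|g\|_N\le C_1\|e\|_N$ and $C_1$ depends only on the matrices. Thus $|\tau'-\tau|\le1/(2CC_1)$ implies $\|e\|_N\le2C\|f\|_N$, and $\tau'$ is good. Hence $1$ is good.

Let $\Phi(x^*)+\gamma q=0$. The errors $e_m=x^{(m/2)}-x^*$, $m\ge0$, satisfy (2.4) with $\tau=1$, $f_0=(I-E_2)e_0$ and all other $f_m=0$. Therefore $\sum_{m\ge0}\|e_m\|_2^2\le C_2\|e_0\|_2^2$. Restarting at index $2j$, we find that the tails $t_j=\sum_{m\ge2j}\|e_m\|_2^2$ satisfy $t_j\le C_2(t_j-t_{j+1})$. So they decay geometrically.

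It remains to prove unique solvability. If $\Phi(x)=\Phi(x')$, take $q=-\Phi(x)/\gamma$. The iteration started at $x'$ is constant and tends to $x$, so $x'=x$. Thus $\Phi$ is injective. By invariance of domain its range is open. The range is also a cone containing $0$, so it is $\mathbb R^n$. $\square$

**Theorem 2.2.** *Let $A,B\in\mathbb R^{n\times n}$, let the splittings be arbitrary, and let $\rho(\Gamma_1\Gamma_2)<1$. Suppose there are vectors $v_1,v_2>0$ such that*

$$\big(|\lambda E_k+\Gamma_kF_l|+|\Gamma_kR_l|\big)v_k+\big(|F_k+\Gamma_kE_l|+|R_k|\big)v_l<|\lambda I-\Gamma_1\Gamma_2|\,v_k \tag{2.5}$$

*for all complex $\lambda$ with $|\lambda|=1$ and for $(k,l)=(1,2),(2,1)$. Then the TMMS method is well defined and convergent, with an R-linear rate.*

**Proof.** By compactness, the left side of (2.5) is at most $\theta$ times the right side, for some $\theta<1$ independent of $\lambda$.

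For $|c|<1$, the mean of $(a\lambda+b)/(\lambda-c)$ over the unit circle is $a$. Dividing each row of (2.5) by the corresponding $|\lambda-(\Gamma_1\Gamma_2)_{ii}|$ and averaging therefore gives $|E_k|v_k<v_k$. So $I-\tau E_k$ and $P_k$ are nonsingular.

Let $e,f$ be square summable and satisfy (2.4). Put $x=(e_{2m})_m$ and $y=(e_{2m+1})_m$. Substituting each half-step into the other gives

$$\begin{aligned}(S-\Gamma_1\Gamma_2)y&=\tau\big[(SE_1+\Gamma_1F_2)y+\Gamma_1R_2\psi(y)+(F_1+\Gamma_1E_2)Sx+R_1S\psi(x)\big]+f',\\ (S-\Gamma_1\Gamma_2)x&=\tau\big[(SE_2+\Gamma_2F_1)x+\Gamma_2R_1\psi(x)+(F_2+\Gamma_2E_1)y+R_2\psi(y)\big]+f'',\end{aligned}$$

where $\|f'\|$ and $\|f''\|$ are bounded by a constant times $\|f\|$.

Let $\eta$ be the largest of the ratios $\|y_i\|/(v_1)_i$ and $\|x_i\|/(v_2)_i$, where $x_i,y_i\in\ell^2$ are the coordinate sequences. Apply Lemma 1.2 to a row attaining $\eta$. Since $\|\psi_j(x_j)\|\le\|x_j\|$ and $\|\psi_j(y_j)\|\le\|y_j\|$, we obtain $\eta\le\theta\eta+C\|f\|$ with $C$ independent of $\tau$, $e$ and $f$. Lemma 2.1 now applies. $\square$

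The sums $\lambda E_k+\Gamma_kF_l$ and $F_k+\Gamma_kE_l$ pair the implicit part of one half-step with the explicit part of the other. Discarding the cancellation in these sums gives a criterion of the classical type.

**Corollary 2.1.** *The hypotheses of Theorem 2.2 hold if, for some $v_1,v_2>0$,*

$$|E_k|v_k+\big(|\Gamma_k|+|F_k|+|R_k|\big)v_l<v_k,\qquad(k,l)=(1,2),(2,1). \tag{2.6}$$

*In particular, they hold under the assumptions of Theorem 2.1(i).*

**Proof.** Add to (2.6) the companion inequality for $(l,k)$ multiplied by $|\Gamma_k|$. This shows that the left side of (2.5) is less than $(I-|\Gamma_1\Gamma_2|)v_k$. Both hypotheses of Theorem 2.2 follow.

Under Theorem 2.1(i), the diagonals of $M_{A_k}$ and $M_{B_k}$ are positive, $G_k\le\langle A\rangle$, and $|C_R|=|C_A|-|C_B|\Omega$. Hence

$$\langle P_k\rangle-|Q_k|-|R|\ge G_k+\langle B\rangle\Omega-|R|=G_k+\langle A\rangle-2(D_A-D_B\Omega)^+.$$

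Apply this to $v$. In a row with $b_{ii}\omega_i\ge a_{ii}$, the result is at least $2(G_kv)_i>0$. In the other rows it is positive by the last assumption of Theorem 2.1(i). This is (2.6) with $W_k=D_{P_k}^{-1}$ and $v_1=v_2=v$. $\square$

**Remark 2.1.** Taking $W_k=P_k^{-1}$ in (2.6) gives the condition $\rho(K_2K_1)<1$, where $K_k=|P_k^{-1}Q_k|+|P_k^{-1}R|$. Example 3.1 satisfies Theorem 2.2 but violates (2.6) for every choice of $W_1,W_2$.

## 3. The TMAOR method

Throughout this section, $A$ and $B$ have positive diagonals, $0<\alpha<2$, and $s=\alpha-1$. We let $H$ be a matrix with zero diagonal such that

$$\max\{|C_A|,|C_B|\Omega\}\le H. \tag{3.1}$$

We take $W_k=\alpha D^{-1}$. Then $\Gamma_k=-sI$, $R_k=\alpha D^{-1}R$, and

$$E_1=\beta D^{-1}L,\qquad F_1=D^{-1}\big((\alpha-\beta)L+\alpha U\big).$$

The matrices $E_2,F_2$ are obtained by exchanging $L$ and $U$. Define $g_0=\alpha(1+|s|)$ and

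$$g(\lambda)=\max\big\{|\beta\lambda-s\alpha|+|\alpha-\beta|,\ |\alpha-s\beta|+|s||\alpha-\beta|\big\}.$$

**Theorem 3.1.** *The TMAOR method is convergent if*

$$\rho\Big(D^{-1}\Big[\frac{\alpha}{1-|s|}|D_R|+2\kappa H\Big]\Big)<1,\qquad\text{where }\ \kappa=\max_{|\lambda|=1}\frac{\max\{g(\lambda),g_0\}}{|\lambda-s^2|}. \tag{3.2}$$

*Under (2.2), $g_0$ may be replaced by $(g(\lambda)+g_0)/2$ in the definition of $\kappa$.*

**Proof.** Take $v>0$ from Lemma 1.1 for the matrix in (3.2), and put $v_1=v_2=v$. The left side of (2.5) is at most

$$D^{-1}\big(g_0|D_R|+g(\lambda)|L+U|+g_0|C_R|\big)v.$$

We have $|L+U|+|C_R|\le2H$, because $|a+b|+|a-b|=2\max\{|a|,|b|\}$. Under (2.2) we also have $|C_R|\le|L+U|$. In either case,

$$g(\lambda)|L+U|+g_0|C_R|\le2\kappa|\lambda-s^2|H.$$

Finally, $g_0\le\alpha|\lambda-s^2|/(1-|s|)$. So (2.5) holds. $\square$

**Remark 3.1.** Theorem 3.1 contains Theorem 2.1(ii). The spectral radius there is at least $1/2$, which forces $\alpha<2$. With $h=\max\{\alpha,2\beta-\alpha\}$ and $\beta\ge0$, both $g$ and $g_0$ are at most $(1+|s|)h$, so $\kappa\le h/(1-|s|)$. The hypothesis gives $v>0$ with $h(D_B\Omega+|C_A|)v<\min\{1,\alpha\}Dv$. Hence

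$$(\alpha|D_R|+2h|C_A|)v<(2\min\{1,\alpha\}-\alpha)Dv=(1-|s|)Dv,$$

which implies (3.2) with $H=|C_A|$.

For $\alpha\ge1$ and $0\le\beta\le\alpha$, the condition of Theorem 2.1(ii) says that $(2-\alpha)D-\alpha|D_R|-2\alpha|C_A|$ is a nonsingular $M$-matrix. Under (2.2) and for $\alpha\ge9/5$, the next theorem lowers the coefficient $2\alpha$ to $2\alpha-\beta$.

**Theorem 3.2.** *Fix positive diagonal matrices $D_A,D_B,\Omega$, a matrix $H\ge0$ with zero diagonal, and parameters $0<\alpha<2$, $0\le\beta\le\alpha$. Let $\mathcal H$ be the set of pairs $(A,B)$ with these diagonals that satisfy (2.2) and (3.1). Consider the condition*

$$(2-\alpha)D-\alpha|D_R|-(2\alpha-\beta)H\quad\text{is a nonsingular }M\text{-matrix}. \tag{3.3}$$

(i) *If $\alpha\ge9/5$ and (3.3) holds, the TMAOR method is convergent for every pair in $\mathcal H$.*

(ii) *If (3.3) fails, and either $\beta=\alpha$ or $D_B\Omega\le D_A$, then the method is not convergent for some pair in $\mathcal H$ with $B$ diagonal.*

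Part (i) needs a norm adapted to nearly alternating sequences. Put

$$\Lambda_\mu=S+1-\mu J\Delta.$$

Thus $(\Lambda_\mu u)_m$ is $1+\mu$ times the even-indexed member of the pair $u_m,u_{m+1}$, plus $1-\mu$ times the odd-indexed member. For $C>0$ let

$$\mathcal K(C)=\big\{u\in\ell^2:\ \|\Lambda_\mu u\|^2\le C(1-\|\Delta u\|^2)\ \text{ for some }|\mu|\le9/7\big\}.$$

This set is invariant under negation and under $S$. It contains a ball about $0$, and it is bounded because $2u=(S+1)u-\Delta u$. So the Minkowski functional $\|\cdot\|_*$ of the convex hull of $\mathcal K(23)$ is a norm equivalent to $\|\cdot\|$.

**Lemma 3.1.** *The convex hull of $\mathcal K(23)$ lies in $\mathcal K(25)$.*

**Proof.** Let $u=\sum t_ju_j$ be a convex combination of elements of $\mathcal K(23)$ with parameters $\mu_j$. Put $a_j=J\Delta u_j$, $a=J\Delta u$ and $\mu=\sum t_j\mu_j$. Then

$$\Lambda_\mu u=\sum t_j\Lambda_{\mu_j}u_j+\sum t_j\mu_j(a_j-a).$$

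The numbers $\delta_1=1-\sum t_j\|a_j\|^2$ and $\delta_2=\sum t_j\|a_j-a\|^2$ are nonnegative and have sum $1-\|\Delta u\|^2$. By the Cauchy–Schwarz inequality,

$$\|\Lambda_\mu u\|^2\le\big(\sqrt{23\delta_1}+\tfrac97\sqrt{\delta_2}\big)^2\le25(\delta_1+\delta_2).\qquad\square$$

**Lemma 3.2.** *Let $9/5\le\alpha<2$, $\varepsilon=2-\alpha$, $\xi\in\mathbb R$ and $\psi(t)=|\xi+t|-|\xi|$. For $e\in\ell^2$ put*

$$u=(S+s)e/\varepsilon,\qquad\tilde e=e+\chi\Delta e,$$

*where $\chi$ is the indicator of the even integers or of the odd integers. Then each of the sequences*

$$e,\qquad\psi(e),\qquad2\tilde e,\qquad\tilde e+\psi(e),\qquad\tilde e-\psi(e)$$

*has $\|\cdot\|_*$-norm at most $\|u\|_*$.*

**Proof.** By scaling $e$ and $\xi$ together, it suffices to assume $\|u\|_*<1$ and to show that the five sequences lie in $\mathcal K(23)$. By Lemma 3.1, $u\in\mathcal K(25)$, with some parameter $\mu$.

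After a shift we may assume that $\chi$ marks the even integers. The change $(e,\xi)\to(-e,-\xi)$ preserves $\psi(e)$. It therefore reduces the fifth sequence to the fourth, and lets us assume $\xi\ge0$ for the second.

*Step 1: bounds for $e$.* Put

$$\vartheta=(1-\|\Delta u\|^2)^{1/2},\qquad p=\|(S^2-1)e\|,\qquad\sigma=-\mu\varepsilon/\alpha,\qquad l=\Lambda_\sigma e.$$

Since $\varepsilon/\alpha\le1/9$, we have $|\sigma|\le1/7$. Direct expansion gives

$$\|\Delta u\|^2=\|\Delta e\|^2+\frac{s}{\varepsilon^2}p^2,\qquad\varepsilon\Lambda_\mu u=\alpha l+(1-\mu J)(S^2-1)e.$$

Here $s/\varepsilon^2\ge20$, and the second identity gives $\|l\|\le\frac59\vartheta+\frac{80}{63}p$. With $\zeta=\frac23\vartheta+\frac32p$ we conclude that

$$\tfrac76\|l\|\le\zeta,\qquad\zeta^2\le\vartheta^2+20p^2\le1-\|\Delta e\|^2. \tag{3.4}$$

In particular, $e\in\mathcal K(23)$.

*Step 2: pointwise bounds.* Let $x_m$ and $y_m$ be the even-indexed and odd-indexed members of the pair $e_m,e_{m+1}$. Then $\tilde e_m=y_m$. Suppressing $m$, put

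$$X=\xi+x,\quad Y=\xi+y,\quad w=4(X^+Y^-+X^-Y^+),\quad V=\big(\tfrac{49}{36}l^2+\tfrac23w\big)^{1/2}.$$

Since $w=(X-Y)^2-(|X|-|Y|)^2$, the sum $\bar w=\sum_mw_m$ satisfies

$$\|\Delta\psi(e)\|^2=\|\Delta e\|^2-\bar w,\qquad\|V\|^2\le\zeta^2+\tfrac23\bar w. \tag{3.5}$$

Note that $l=(1+\sigma)X+(1-\sigma)Y-2\xi$. If $\xi\le0$, multiplying this by $Y^+$ gives

$$(1-\sigma)(Y^+)^2\le|l|Y^++(1+\sigma)w/4.$$

Hence $(Y^+)^2\le\frac76|l|Y^++\frac13w$, and so $Y^+\le V$. If $\xi\ge0$, the same argument gives $Y^-\le V$, and moreover

$$\big(l+2(1+\sigma)X^-\big)^2=l^2+4(1+\sigma)X^-\big(l+(1+\sigma)X^-\big)\le l^2+w\le\tfrac32V^2. \tag{3.6}$$

*Step 3: the sequences $\psi(e)$ and $2\tilde e$.* For $\xi\ge0$ we have $\psi(x)=x+2X^-$ and $\psi(y)=y+2Y^-$. By Step 2,

$$|\Lambda_\sigma\psi(e)|=\big|l+2(1+\sigma)X^-+2(1-\sigma)Y^-\big|\le4V.$$

By (3.4) and (3.5), $\|\Lambda_\sigma\psi(e)\|^2\le16(1-\|\Delta\psi(e)\|^2)$. So $\psi(e)\in\mathcal K(23)$.

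Let $\pi_m=e_{m+2}-e_m$ for odd $m$ and $\pi_m=0$ for even $m$. Then $\Delta\tilde e=\pi$ and $\|\pi\|^2\le p^2\le1/20$. Also $2\tilde e=l+(1+\sigma)J\Delta e$ has norm at most $\frac67+\frac87=2$. Thus

$$\|\Lambda_0(2\tilde e)\|^2+23\|\Delta(2\tilde e)\|^2\le16+\tfrac{23}5<23,$$

and $2\tilde e\in\mathcal K(23)$.

*Step 4: the sequence $\varphi=\tilde e+\psi(e)$.* The even-indexed member of the pair $\varphi_m,\varphi_{m+1}$ is $y_m+\pi_m+\psi(x_m)$, and the odd-indexed member is $y_m+\psi(y_m)$. Therefore

$$\|\Delta\varphi\|^2=\|\Delta e\|^2-\bar w+\|\pi\|^2-2\sum_m\pi_m\big(\psi(y_m)-\psi(x_m)\big).$$

The function $\phi(t)=\psi(t)-\psi\big(-\frac{1-\sigma}{1+\sigma}t\big)$ is $\frac73$-Lipschitz, vanishes at $0$, and satisfies

$$|\psi(y_m)-\psi(x_m)-\phi(y_m)|\le\tfrac76|l_m|.$$

For odd $m$, the product $\pi_m\phi(y_m)$ differs from $\int_{e_m}^{e_{m+2}}\phi(t)\,dt$ by at most $\frac76\pi_m^2$. These integrals telescope to $0$. So the last sum in the formula for $\|\Delta\varphi\|^2$ has modulus at most $\frac76p^2+p\zeta$, and (3.4) yields

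$$1-\|\Delta\varphi\|^2\ge\vartheta^2-\tfrac43\vartheta p+\tfrac{41}3p^2+\bar w. \tag{3.7}$$

If $\xi\le0$, take $\mu'=-1$; then $\Lambda_{\mu'}\varphi=4Y^+$. If $\xi>0$, take $\mu'=1+2\sigma$; then

$$\Lambda_{\mu'}\varphi=2\big(l+2(1+\sigma)X^-\big)-4\sigma Y^-+2(1+\sigma)\pi.$$

In both cases $|\mu'|\le9/7$, and Step 2 gives $|\Lambda_{\mu'}\varphi|\le4V+\frac{16}7|\pi|$. Using $(a+b)^2\le\frac43a^2+4b^2$, we get

$$\|\Lambda_{\mu'}\varphi\|^2\le\tfrac{64}3\big(\zeta^2+\tfrac23\bar w\big)+21p^2\le10\vartheta^2+43\vartheta p+69p^2+15\bar w.$$

Together with (3.7), this gives

$$23(1-\|\Delta\varphi\|^2)-\|\Lambda_{\mu'}\varphi\|^2\ge13\vartheta^2-74\vartheta p+245p^2+8\bar w\ge0,$$

because $74^2<4\cdot13\cdot245$. So $\varphi\in\mathcal K(23)$. $\square$

**Proof of Theorem 3.2.** (i) We verify Lemma 2.1. Its first two hypotheses hold because $|s|<1$ and $E_1,E_2$ are strictly triangular.

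Let $e,f$ be square summable and satisfy (2.4). Denote their coordinate sequences by $e_i,f_i$, and put $u_i=(S+s)e_i/\varepsilon$. Row $i$ of (2.4) reads

$$\varepsilon D_{ii}u_i=\tau\Big(\alpha R_{ii}\psi_i(e_i)-\sum_{j\ne i}T_{ij}\Big)+D_{ii}Sf_i.$$

By (2.2), with $a=|a_{ij}|$ and $b=|b_{ij}|\omega_j$, the term $T_{ij}$ equals, up to sign,

$$(\alpha-\beta)\big[(a+b)e_j+(a-b)\psi_j(e_j)\big]+\beta\big[|a-b|\big(\tilde e_j\pm\psi_j(e_j)\big)+\min\{a,b\}\,2\tilde e_j\big].$$

Here $\pm$ is the sign of $a-b$, and $\tilde e_j$ is formed with the even integers if $j<i$ and with the odd integers if $j>i$.

The moduli of the coefficients add up to $(2\alpha-\beta)\max\{a,b\}$. Lemma 3.2 therefore gives

$$(\varepsilon D_{ii}-\alpha|R_{ii}|)\|u_i\|_*-(2\alpha-\beta)\sum_jH_{ij}\|u_j\|_*\le D_{ii}\|f_i\|_*.$$

The matrix in (3.3) has a nonnegative inverse, and $\|e_i\|\le\|u_i\|$. Hence $\|e\|\le C\|f\|$ uniformly in $\tau$.

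(ii) It suffices to find a pair in $\mathcal H$ with $B$ diagonal, and vectors $x\ne y$, such that

$$\Phi(y)-\Phi(x)=(P_1+P_2)(y-x). \tag{3.8}$$

Indeed, define $q$ by $\Phi(x)+\gamma q=-P_1(y-x)$, which is nonzero. Then (2.1) maps $x$ to $y$ and back to $x$. So $x^{(m)}=x$ for all $m$, and $x$ does not give a solution.

Put $Z=(2-\alpha)D-\alpha|D_R|=2D-2\alpha\max\{D_A,D_B\Omega\}$.

If some $Z_{jj}\le0$, take $A=D_A$ and $B=D_B$. The $j$th component of $\Phi$ has the two slopes $2a_{jj}$ and $2b_{jj}\omega_j$, and $(P_1+P_2)_{jj}=2D_{jj}/\alpha$ lies between them. It is therefore a secant slope, which gives (3.8).

Otherwise, the failure of (3.3) and the Perron–Frobenius theorem give $t\in(0,1]$ and $\delta\ne0$ with $Z\delta=t(2\alpha-\beta)H\delta$. Let $\Sigma$ be diagonal, with $\Sigma_{jj}=1$ if $a_{jj}\ge b_{jj}\omega_j$ and $\Sigma_{jj}=-1$ otherwise. Take $A=D_A+tH\Sigma$ and $B=D_B$.

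On the orthant $\Sigma x>0$ we have $\Phi(x)=2\Pi x$, where column $j$ of $\Pi$ is that of $A$ if $\Sigma_{jj}=1$ and that of $B\Omega$ otherwise. Since $\beta=\alpha$ or $\Sigma=I$,

$$\alpha(P_1+P_2-2\Pi)=Z-t(2\alpha-\beta)H.$$

So any two points $x$ and $y=x+\delta$ of this orthant satisfy (3.8). $\square$

We now specialize to the TMSOR method with $\Omega=D_AD_B^{-1}$. For $0<\nu<1$, let $\mathcal C(\nu)$ be the class of pairs of $H_+$-matrices, of all orders, that satisfy (2.2), (2.3) and $\rho(D_A^{-1}|C_A|)\le\nu$. Let $\alpha^*(\nu)$ be the supremum of the numbers $a$ such that the method is convergent on all of $\mathcal C(\nu)$ for every $\alpha\in(0,a)$. Theorem 2.1(ii) gives $\alpha^*(\nu)\ge2/(1+\nu)$.

For $1\le\alpha<2$ put $d=(1-s)(1-s^3)$ and

$$\kappa(\alpha)=\begin{cases}\alpha^2/(1+s^2),&d\ge s\alpha^2,\\[2pt] 1/(2-\alpha),&s+s^2+s^3\ge1,\\[2pt] \frac\alpha2\sqrt{1/s+\alpha^2/d},&\text{otherwise.}\end{cases} \tag{3.9}$$

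**Theorem 3.3.** *For $0<\nu<1$, the equation $\nu\kappa(\alpha)=1$ has a unique root $\alpha_0(\nu)\in(1,2)$, and*

$$\frac2{1+\nu}<\alpha_0(\nu)\le\alpha^*(\nu)\le\frac4{2+\nu}.$$

*For $\nu>1/2$ we also have $\alpha^*(\nu)\le2/(1+\sqrt{2\nu-1})$. Moreover,*

$$\alpha^*(\nu)=\frac4{2+\nu}\quad\Big(0<\nu\le\frac15\Big),\qquad\alpha^*(\nu)=\frac2{1+\sqrt{2\nu-1}}\quad\Big(\frac58\le\nu<1\Big).$$

**Proof.** *Lower bounds.* Here $D_R=0$ and $D=2D_A$. Taking $H=|C_A|$, we see that (3.2) holds if $\nu\kappa<1$. We use the second form of $\kappa$ in Theorem 3.1. For $\alpha\le1$ we have $g=g_0$ and $\kappa=1$.

For $\alpha\ge1$ put $t=|\lambda-s|\in[1-s,\alpha]$. Then $g=\alpha t\le g_0=\alpha^2$ and $|\lambda-s^2|^2=st^2+d$. Thus

$$\kappa=\frac\alpha2\max_{1-s\le t\le\alpha}\frac{t+\alpha}{\sqrt{st^2+d}}.$$

The derivative of the quotient has the sign of $d-\alpha st$, which gives (3.9). The first case of (3.9) includes $s\le1/3$, and the second includes $s\ge0.55$.

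The function $\kappa$ is continuous, and it is strictly increasing in the first two cases. In the third case, $4\kappa^2=\alpha^2/s+\alpha^4/d$ and $s>1/3$. The first term has derivative at least $-8$. The second term exceeds $4$ and has logarithmic derivative at least $4/\alpha+1/(1-s)\ge3$. So $\kappa$ increases strictly from $1$ to $\infty$, the root $\alpha_0$ is well defined, and $\alpha^*\ge\alpha_0$.

For $s>0$, the equalities $t=\alpha$ and $|\lambda-s^2|=1-s^2$ cannot hold together. Hence $\kappa(\alpha)<\alpha/(2-\alpha)$, which gives $\alpha_0>2/(1+\nu)$.

If $\nu\ge5/8$, then $\alpha_0\le4/3$ because $\kappa(4/3)=8/5$. The first case of (3.9) then gives $\alpha_0=2/(1+\sqrt{2\nu-1})$.

If $\nu\le1/5$, then $\alpha_0=2-\nu\ge9/5$. For $9/5\le\alpha<4/(2+\nu)$ we have $\alpha\nu<2(2-\alpha)$, so (3.3) holds and Theorem 3.2(i) applies. Hence $\alpha^*\ge4/(2+\nu)$.

*Upper bounds.* Let $4/(2+\nu)\le\alpha<2$. Condition (3.3) fails for $D_A=D_B=I$ and $H=\begin{pmatrix}0&\nu\\\nu&0\end{pmatrix}$. Theorem 3.2(ii) then supplies a pair in $\mathcal C(\nu)$ for which the method is not convergent.

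Now let $\nu>1/2$ and $2/(1+\sqrt{2\nu-1})<\alpha<2$, so that $\nu\alpha^2>1+s^2$. The resulting bound is that of [13]; we give a real example for completeness.

Let $A=B$ have unit diagonal, $a_{i,i-1}=-\nu$ for $i\ge2$, $a_{1n}=\nu$, and all other entries zero. This pair lies in $\mathcal C(\nu)$, and for $q=0$ the iteration is linear. The relations $x^{(0)}=x$, $x^{(1/2)}=y$, $x^{(1)}=\lambda x$ read

$$\begin{aligned}y_i&=-sx_i+\alpha\nu y_{i-1},&\lambda x_i&=-sy_i+\alpha\nu y_{i-1}\qquad(i\ge2),\\ y_1&=-sx_1-\alpha\nu x_n,&\lambda x_1&=-sy_1-\alpha\nu\lambda x_n.\end{aligned}$$

By elimination, they have a nonzero solution for $\lambda<0$ if

$$\frac{-\lambda\nu^2(1-s^2)^2}{(\lambda-s^2)^2}\left(\frac{\nu\alpha(\lambda-s)}{\lambda-s^2}\right)^{n-2}=1.$$

For large $n$ the left side exceeds $1$ at $\lambda=-1$, and it tends to $0$ as $\lambda\to-\infty$. So there is a root $\lambda<-1$, and the corresponding iterates are unbounded. $\square$

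The table compares the bounds. Single values in the last row are rounded, and intervals are rounded outward.

| $\nu$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.625 | 0.8 |
|---|---|---|---|---|---|---|---|
| bound of [8, 17] | 1.818 | 1.667 | 1.538 | 1.429 | 1.333 | 1.231 | 1.111 |
| $\alpha^*(\nu)$ | 1.905 | 1.818 | [1.700, 1.740] | [1.600, 1.667] | [1.498, 1.600] | 1.333 | 1.127 |

**Example 3.1.** Let $\Omega=I$, $\alpha=\beta=3/2$, and

$$A=\begin{pmatrix}1&0.4\\-0.4&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0.3\\-0.3&1\end{pmatrix}.$$

This pair lies in $\mathcal C(0.4)$ and $\alpha_0(0.4)=1.6$. So (2.5) holds and the TMSOR method is convergent.

Near a solution $x^*>0$, the two half-steps act on the error by the matrices $T_k=P_k^{-1}(Q_k+R)$, namely

$$T_1=\begin{pmatrix}-0.5&-0.6\\-0.1875&-0.815\end{pmatrix},\qquad T_2=\begin{pmatrix}-0.815&0.1875\\0.6&-0.5\end{pmatrix}.$$

Both have characteristic polynomial $\lambda^2+1.315\lambda+0.295$, which has a root below $-1$. Thus $x^*$ is an unstable fixed point of each half-step.

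For any $W_1,W_2$, condition (2.6) would imply $|T_k|v_l<v_k$, and hence $\rho(|T_2||T_1|)<1$. This is impossible, because all row sums of $|T_1|$ and $|T_2|$ exceed $1$.

**Remark 3.2.** The counterexample behind the bound $4/(2+\nu)$ has $B=I$. So for $\nu\le1/5$ this is also the exact threshold of the two-step SOR method for the LCP with $\Omega=D_A$. We have not determined $\alpha^*(\nu)$ for $1/5<\nu<5/8$, and we do not claim that the constants $9/5$, $1/5$ and $5/8$ are optimal.
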